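# The Computational Price of Non-Markovian State Aggregation

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Reinforcement Learning
3. Feature Reinforcement Learning
4. Learning with an Imperfect Aggregation
5. Hardness of Learning with an Imperfect $Q^*$ Aggregation
6. Conclusion

## 1 Introduction

An agent in a general environment faces far too many histories to learn about each one separately, so it groups them into states. The classical requirement is that these states form a Markov decision process. Hutter [1] showed that much less is needed: it suffices that the optimal q-values are constant on each group. Such a grouping is called a $Q^*$ aggregation.

Johnston [2] asked whether a learner pays for giving up the Markov property. His experiments found no relationship between the performance of Q-learning and the distance of the aggregated process from a Markov process, but he left open whether some kinds of non-Markovian behaviour are harmful. Later theory agreed with the experiments. Q-learning converges under $Q^*$ aggregation [3], and an optimistic version of it explores in polynomial time [4].

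These guarantees require the aggregation to be accurate at every history. Johnston's counterexamples show how much a rare history can matter, and an aggregation learned from data will put some histories in the wrong state. This report shows, under standard hardness assumptions, that once such errors are allowed the Markov property does matter, and that the price of dropping it is paid in computation.

We consider episodic problems with values in $[0,1]$ and $S$ states. The agent's map misplaces at most $\eta$ histories per episode in expectation, under every policy, and the agent knows $\eta$. With two actions, and ignoring logarithmic factors, the results are as follows.

- For a Markov aggregation, loss $O(\eta\sqrt S)$ is achievable in polynomial time.
- For a $Q^*$ aggregation, loss $O(\eta\sqrt S)$ is achievable with polynomially many samples, and loss $O(\eta S)$ is achievable in polynomial time.
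- **Under the planted dense subgraph hypothesis, the exponent of $S$ in the last bound is optimal.** For every $\epsilon>0$, every polynomial-time agent loses more than $1-\epsilon$ on some $Q^*$ aggregations with $\eta\le S^{-1+\epsilon}$. This holds even with a horizon of at most $S^\epsilon$.
- Assuming only that NP has no randomised quasi-polynomial-time algorithms, no polynomial-time agent achieves loss $\eta\sqrt S\,2^{(\log S)^{1-\epsilon}}$ on $Q^*$ aggregations.

The two hardness results are the main contribution. Under the hypothesis, the error rate that efficient agents tolerate in a $Q^*$ aggregation is $S^{-1\pm o(1)}$, although $S^{-1/2-o(1)}$ is tolerable statistically.

Sections 2 and 3 give the definitions. Section 4 constructs the three agents. Section 5 reviews existing work and proves the hardness results.

## 2 Reinforcement Learning

An episode begins at a fixed history $h_1$. At history $h_t$ the agent takes one of $A$ actions. The environment $P$ then either extends the history with an observation, or ends the episode with a *win* (reward 1) or a *loss* (reward 0). Its response may depend on the whole history of the episode. We consider only histories that some policy reaches with positive probability.

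The environment has *horizon* $H$ if, from every history and under every policy, the expected number of remaining steps is at most $H$. The length $\tau$ of an episode then satisfies

$$E\tau^2\le 2E\sum_{t\le\tau}(\tau-t+1)\le 2H^2. \tag{1}$$

Discounted problems with restarts fit this model with $H=1/(1-\gamma)$: stop with probability $1-\gamma$ at each step, and win with probability equal to the current reward.

### 2.1 The Value Function

$V^*(h)$ is the largest probability of winning from $h$. With value 1 at a win and 0 at a loss,

$$Q^*(h,a)=E[V^*(h')\mid h,a],\qquad V^*(h)=\max_a Q^*(h,a). \tag{2}$$

Episodes end almost surely, so by optional stopping $V^*$ is the only bounded solution of (2).

### 2.2 Learning Agents

An agent plays some training episodes, and then announces and plays one test episode. Its *loss* is $V^*(h_1)$ minus its overall probability of winning the test episode.

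## 3 Feature Reinforcement Learning

### 3.1 Feature Maps

Let $\psi$ map histories to a set $\mathcal S$ of $S$ states. We treat winning and losing as two further outcomes, which every map reports correctly. Three notions of exact aggregation are standard [1, 5], and each implies the next.

- $\psi$ is a *Markov aggregation* if the law of $\psi(h_{t+1})$ given $h_t,a_t$ depends only on $\psi(h_t),a_t$.
- $\psi$ is a *$Q^*$ aggregation* if $Q^*(h,a)=q(\psi(h),a)$ for some table $q$.
- $\psi$ is a *$V^*$ aggregation* if $V^*(h)=v(\psi(h))$ for some table $v$, and for some $\pi^*$ the action $\pi^*(\psi(h))$ is optimal at every $h$.

We set $q$ and $v$ to zero on unused states.

### 3.2 Maps that Make Errors

The agent observes $s_t=\phi(h_t)$. For $0<\eta<1$, we say that $\phi$ is a Markov, $Q^*$ or $V^*$ aggregation *with error $\eta$* if there is an exact aggregation $\psi$ of that kind, into the same set $\mathcal S$, such that

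$$E^\Pi\,\#\{t\le\tau:\phi(h_t)\ne\psi(h_t)\}\le\eta\quad\text{for every policy }\Pi. \tag{3}$$

Since $\eta<1$, the two maps agree at $h_1$.

The agent is given $S,A,H$ and $\eta$. It is *sample-efficient* if its expected number of interactions is polynomial in $S,A,H,1/\eta$. It is *efficient* if its expected running time is polynomial in these quantities.

### 3.3 Notation

We write $z=(s,a)$ and $\Lambda=\ln(2SAH/\eta)$. A *batch* consists of $M$ episodes played with one policy. For a batch, $n(s)$, $n(z)$ and $n(z,s')$ are the average numbers per episode of observed visits to $s$, uses of $z$, and transitions from $z$ to the state or outcome $s'$.

## 4 Learning with an Imperfect Aggregation

**Theorem 1** *There are agents with the following guarantees.*

*(a) An efficient agent has loss $O(\eta S)$ on $V^*$ aggregations with error $\eta$.*

*(b) A sample-efficient agent has loss $O(\eta\Lambda\sqrt{SA})$ on $Q^*$ aggregations with error $\eta$.*

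*(c) An efficient agent has loss $O(\eta\Lambda\sqrt{SA})$ on Markov aggregations with error $\eta$.*

Each proof uses polynomially many batch averages of quantities bounded by $O(\tau)$. By (1) and Chebyshev's inequality, a polynomial $M$ ensures that, with probability at least $1-\eta$, all of them are within $\eta/(SA(S+2))$ of their expectations. We work on this event. In particular, every batch has average length at most $2H$. An agent that exceeds the number of batches derived below simply stops, so the exceptional event adds at most $\eta$ to its loss.

### 4.1 $V^*$ Aggregation

The agent for (a) is a batch form of delayed Q-learning [6]. It keeps a table $u(s,a)$, initially 1. Write $u(s)=\max_a u(s,a)$, with value 1 at a win and 0 at a loss. The agent runs a batch with a greedy policy $\pi$ and computes the batch averages

$$D_u(s)=\operatorname{avg}\sum_{t:s_t=s}\big(u(s_t)-u(s_{t+1})\big).$$

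If $D_u(s)\le4\eta$ for all $s$, it returns $\pi$. Otherwise it picks an $s$ with $D_u(s)>4\eta$, lowers $u(s,\pi(s))$ by $\eta/(2H)$, and repeats.

**Proof of (a):** We show by induction that $u(s,\pi^*(s))\ge v(s)$ for all $s$. Only an update with $\pi(s)=\pi^*(s)$ needs attention.

Define $D_v(s)$ in the same way as $D_u(s)$. At a correctly placed history the action $\pi(s)$ is optimal, so $V^*(h_t)-V^*(h_{t+1})$ has conditional mean zero. A misplaced history affects at most two terms of the sum, each by at most 1. Thus $ED_v(s)\le2\eta$, and $D_v(s)\le3\eta$. Since $u\ge v$,

$$4\eta<D_u(s)\le n(s)\big(u(s)-v(s)\big)+3\eta .$$

Hence $u(s)-v(s)>\eta/(2H)$, and the update preserves the inequality.

An updated entry satisfies $n(s)u(s)>4\eta$, so entries stay nonnegative. There are therefore at most $2SAH/\eta$ updates. In the last batch, $\sum_sD_u(s)$ telescopes to $u(s_1)$ minus the observed win rate. This sum is at most $4\eta S$, and $u(s_1)\ge V^*(h_1)$. $\square$

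### 4.2 $Q^*$ Aggregation

Part (b) applies the optimistic elimination method of [7, 8]. We claim no novelty for the method, and include the proof because it supplies the statistical side of the gap.

Let $g(s,a)=\max_{a'}q(s,a')-q(s,a)$ and $\theta^*=(V^*(h_1),g)$, a vector of dimension $d=SA+1$. For batch $i$, let $y_i$ be the win rate and put $x_i=(1,-n(\cdot))$, indexed in the same way. Every policy wins with probability $V^*(h_1)-E\sum_tg(\psi(h_t),a_t)$. So (3) gives

$$|y_i-\langle\theta^*,x_i\rangle|\le2\eta. \tag{4}$$

Before batch $i$, the agent considers all $\theta=(u,g')\in[0,1]^d$ that satisfy (4) for the earlier batches and have $\min_ag'(s,a)=0$ for every $s$. It picks one, $\theta_i$, with the largest $u$, and plays actions with $g'(s,a)=0$. After $N$ batches it returns the policy with the best win rate.

**Proof of (b):** The vector $\theta^*$ is always a candidate, so $\langle\theta_i,x_i\rangle\ge V^*(h_1)$. Let $\Sigma_i=\eta^2I+\sum_{l<i}x_lx_l^\top$. By (4),

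$$\|\theta_i-\theta^*\|_{\Sigma_i}^2\le\eta^2(d+16N).$$

If $\|x_i\|_{\Sigma_i^{-1}}>1$ for all $i\le N$, then $\det\Sigma_i$ at least doubles in each batch. Since $\|x_i\|^2\le5H^2$, this gives $2^N\le(1+5NH^2/\eta^2)^d$, which is false for a suitable $N=O(d\Lambda)$.

Some batch therefore has $\|x_i\|_{\Sigma_i^{-1}}\le1$. For that batch, Cauchy–Schwarz and (4) give $y_i\ge V^*(h_1)-2\eta-\eta\sqrt{d+16N}$. $\square$

Once the zero entries of $g'$ are chosen, finding $\theta_i$ is a linear program. This agent would therefore be efficient if $\mathrm P=\mathrm{NP}$, so the results of Section 5 must rest on some hardness assumption.

### 4.3 Markov Aggregation

After each step, with probability $\eta/H$, the agent records a loss and ignores the rest of the episode. This changes the value of each policy by at most $\eta$, and it preserves (3). Let $p$ be the kernel of $\psi$ in this modified environment, with unused states leading to a loss. It belongs to the convex set $\mathcal P$ of kernels that lose with probability at least $\eta/H$ at every step.

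The agent maintains a model $\hat p\in\mathcal P$ and tests it with *probes*. A probe is specified by a table $b(z)\in[0,1]$. Imagine that each use of $z$ independently rings an alarm with probability $b(z)$. Let $w_b(s)$ be the largest probability, in the model $\hat p$, that an alarm ever rings from $s$. Write $W(b)=w_b(s_1)$, which is increasing in $b$.

The agent finds a maximising stationary policy by linear programming, runs it for a batch, and computes

$$\rho(\hat p)=\sum_z\|n(z,\cdot)-n(z)\hat p(\cdot\mid z)\|_1 .$$

The probe *passes* if $\rho(\hat p)\le10\eta$. The algorithm is as follows.

1. For every $z$, probe with $b=2^{-i}\mathbf 1_z$ for $i=0,\dots,\lceil\log_2(H/\eta^2)\rceil$.
2. Set $c_0\equiv1$. For $i=1,\dots,N=\lceil SA/\eta\rceil$, probe with $b=1/c_{i-1}$ and set $c_i(z)=c_{i-1}(z)+n(z)$.
3. Return an optimal policy for $\hat p$.

If a probe fails, the agent takes a subgradient step on $\rho$ with step size $\eta/B$, where $B=4H^2(S+2)$. It projects the result onto $\mathcal P$ and starts again from step 1.

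**Proof of (c):** *Restarts.* If $\psi$ were used in place of $\phi$, the array $n(z,\cdot)-n(z)p(\cdot\mid z)$ would have mean zero. Each step contributes an array of $\ell_1$ norm at most 2, and each misplaced history affects at most two steps. Allowing for sampling error, $\rho(p)\le8\eta+\eta$.

At a failed probe, a subgradient $\xi$ therefore satisfies $\langle\xi,\hat p-p\rangle\ge\eta$. Also $\|\xi\|_2^2\le B$. Each restart thus lowers $\|\hat p-p\|_2^2$ by at least $\eta^2/B$. This quantity is initially at most $2SA$, so the running time is polynomial.

*What a passed probe shows.* Fix the final model, and let $e(z)$ be the total variation distance between $\hat p(\cdot\mid z)$ and $p(\cdot\mid z)$. Every passed probe satisfies

$$\sum_zn(z)e(z)\le10\eta,\qquad W(b)\le\sum_zn(z)b(z)+10\eta. \tag{5}$$

The first inequality follows from $2\sum_zn(z)e(z)\le\rho(p)+\rho(\hat p)$. For the second, put $w_b=0$ at both outcomes. Telescoping gives

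$$w_b(s_1)=\sum_{z,s'}n(z,s')\big(w_b(s)-w_b(s')\big).$$

Replacing $n(z,s')$ by $n(z)\hat p(s'\mid z)$ changes the sum by at most $\rho(\hat p)$. On the actions played, the Bellman equation gives $w_b(s)-\sum_{s'}\hat p(s'\mid z)w_b(s')\le b(z)$. This proves (5).

Write $c=c_N$. Since $W\le1$ and $\min(1,x)\le2\ln(1+x)$,

$$W(1/c)\le W(1/c_{i-1})\le10\eta+2\sum_z\ln\frac{c_i(z)}{c_{i-1}(z)}.$$

Averaging over $i$, and summing the first part of (5) over step 2, we obtain

$$W(1/c)=O(\eta\Lambda),\qquad\sum_zc(z)e(z)\le21SA. \tag{6}$$

*Accuracy for every policy.* Fix a deterministic stationary policy $\pi$ and run it in $\hat p$ with two independent alarms, of probabilities $1/c(z)$ and $e(z)$. Let $x(z)$ be the expected number of uses of $z$ up to and including the step of the first alarm. Then

$$\sum_z\frac{x(z)}{c(z)}\le W(1/c),\qquad x(z)e(z)\le40\eta\ \text{ for all }z. \tag{7}$$

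The first inequality holds because removing the second alarm can only increase $x$. For the second, if $e(z)\le\eta^2/H$ we use $x(z)\le H/\eta$. Otherwise step 1 used some $2^{-i}\in(e(z)/2,e(z)]$, and (5) gives $2^{-i}x(z)\le W(2^{-i}\mathbf 1_z)\le20\eta$.

Let $f(s)$ be the absolute difference between the values of $\pi$ under $p$ and $\hat p$. At $z=(s,\pi(s))$ we have $f\le\min(1,e+\hat pf)$, and hence

$$f\le1/c+2e+(1-1/c)(1-e)\,\hat pf .$$

Unrolling this gives $f(s_1)\le\sum_zx(z)(1/c(z)+2e(z))$. By (6), (7) and Cauchy–Schwarz,

$$\sum_zxe=\sum_z\sqrt{xe}\,\sqrt{x/c}\,\sqrt{ce}\le\sqrt{40\eta\cdot W(1/c)\cdot21SA}.$$

Thus $f(s_1)=O(\eta\Lambda\sqrt{SA})$ for every $\pi$, and the returned policy is within twice this amount of optimal for $p$. Running it on $\phi$ instead of $\psi$ costs at most a further $\eta$, because the two runs agree until a history is misplaced. $\square$

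## 5 Hardness of Learning with an Imperfect $Q^*$ Aggregation

The agent of Section 4.3 plans a visit to each doubtful state. If the visit does not happen, it learns that its model was wrong. A non-Markovian environment can instead divert the agent to other states of equal value, and this contradicts nothing. We show that overcoming such diversions can require solving a hard combinatorial problem.

### 5.1 Existing work

Dong, Van Roy and Zhou [4] give an efficient agent whose limiting loss does not depend on $S$, provided the q-values are uniformly close within every state. Eberhard, Vernade and Muehlebach [9] weaken the conditions for convergence, but still assume an exact structural property.

Averaged errors are treated by Agarwal et al. [10] and by Li and Yang [11]. The aggregation guarantee in [10] averages a measure of model disagreement within each state. The value-based assumption in [11] approximates the backup of every value function. Both are therefore approximate Markov conditions. For linear features, square-root amplification of errors is a known statistical phenomenon [12, 13].

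The closest computational result is due to Kane et al. [14], who separate time from sample complexity when the optimal values are exactly linear in general features. That separation cannot hold for exact aggregations, which are efficiently learnable. Finding the best memoryless policy for an arbitrary map is NP-hard [15], but our maps are almost always correct. Dann et al. [16] show that the optimisation in [7] is NP-hard even for tabular problems, which is a statement about one algorithm. We know of no earlier result that separates the error tolerance of efficient agents under Markov and $Q^*$ aggregation.

The avoidability problem below is a form of minimum monotone satisfying assignment, whose connection with two-prover games is known [17]. The password corridor is the usual combination lock. What is new is a reduction that keeps $Q^*$ exactly aggregated and satisfies (3) under every policy, together with games for which it loses almost nothing in size.

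### 5.2 Selection Games

A *selection game* is a finite rooted directed acyclic graph. Each sink is either a *claim* or an *exit*. The set of claims is $J$, and each exit has a rational cost in $[\Delta,1]$, where $\Delta>0$. The other nodes are of three kinds.

- At an *agent node*, the agent chooses among at most two successors. Larger choices are implemented by binary trees.
- At a *chance node*, a successor is drawn uniformly.
- At a *free node*, the environment chooses a successor.

For $G\subseteq J$, define a cost $c_G$ on all nodes. It is 0 on $G$, 1 on the other claims, and the stated cost at exits. At agent, chance and free nodes it is respectively the minimum, mean and maximum over the successors.

We call $G$ *neutral* if, at every free node, all successors have the same cost. We require of every game that the empty set is neutral. The set $G$ *solves* the game if it is neutral and $c_G(\mathrm{root})=0$.

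A set $X\subseteq J$ is *avoidable* if the successors at free nodes can be chosen so that no path from the root reaches $X$. To decide this, mark the claims in $X$. Then mark each agent or chance node that has a marked successor, and each free node all of whose successors are marked. The set is avoidable exactly when the root stays unmarked, and choosing unmarked successors then avoids it.

### 5.3 Hardness at Error $S^{-1+\epsilon}$

**Planted dense subgraph hypothesis.** *Fix $0<\beta<\alpha<1$ and $0<\kappa<1/2$, and let $k=\lceil n^\kappa\rceil$. No randomised polynomial-time algorithm distinguishes the following distributions with error probabilities tending to zero.*

- *Null: the random graph on $n$ vertices with edge probability $n^{\alpha-1}$.*
- *Planted: the same, except that inside a uniformly random set of $k$ vertices the edge probability is $k^{\beta-1}$.*

This is the conjectured log-density barrier in the random planted model of Bhaskara et al. [18]. Dhawan, Mao and Wein [19] prove the corresponding statement for low-degree polynomial tests. We use only the case $\kappa=\alpha$, $\beta=\alpha/2$ with $\alpha$ small.

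The proof rests on two lemmas. For the first, fix an integer $m\ge1$. Given a game with $Z$ nodes and positive integers $k$ and $T\le|J|$, define

$$Z_1=Z+4k|J|,\quad S=4Z_1^m,\quad K=\lceil(\log_2S)^2\rceil,\quad\eta=K(K^2/T)^m,\quad H=mTZ_1+K. \tag{8}$$

**Lemma 1:** *Fix $m$ and an efficient agent. There is a randomised algorithm that takes a game, $k$ and $T$ with $\eta<1$, runs in time polynomial in $S$ and the input length, and outputs either nothing or an unavoidable set of fewer than $T$ claims.*

*Suppose that a set of at most $k$ claims solves the game, and that the agent has loss at most $\delta$ on all two-action $Q^*$ aggregations with the parameters (8). Then the algorithm outputs a set with probability at least $\Delta^m-\delta-o(1)$ as $S\to\infty$.*

**Lemma 2:** *Fix $0<\alpha<1/4$, and let $\kappa=\alpha$, $\beta=\alpha/2$ and $T=\lfloor n^{1-2\alpha}\rfloor$. A graph can be converted in randomised polynomial time into a game whose claims are its vertices, with $\Delta=1-o(1)$. With probability $1-o(1)$:*

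*(i) under either distribution, the game has $O(n^{1+\alpha})$ nodes;*

*(ii) under the planted distribution, the planted set solves the game;*

*(iii) under the null distribution, every set of fewer than $T$ claims is avoidable.*

**Theorem 2** *Assume the planted dense subgraph hypothesis. For every $\epsilon\in(0,1)$ and every efficient agent, there are environments with $Q^*$ aggregations having arbitrarily large $S$, two actions, horizon $H\le S^\epsilon$ and error $\eta\le S^{-1+\epsilon}$, on which the agent's loss exceeds $1-\epsilon$.*

**Proof of Theorem 2:** Choose a rational $0<\alpha<\epsilon/4$ and an integer $m>2/\epsilon$. Apply (8) to the game of Lemma 2. When (i) holds,

$$S=\Theta(n^{m(1+\alpha)}),\qquad\eta=n^{-m(1-2\alpha)+o(1)},\qquad H=O(n^2).$$

So $\eta\le S^{-1+\epsilon}$ and $H\le S^\epsilon$ for large $n$.

Suppose that an efficient agent has loss at most $1-\epsilon$ on all such problems with $S$ large. Given a graph, build the game and run the algorithm of Lemma 1 independently $n$ times. Answer "planted" if any run outputs a set.

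When (iii) holds, no run can do so. When (ii) holds, each run does so with probability at least $\epsilon-o(1)$. Both error probabilities therefore tend to zero, contrary to the hypothesis. $\square$

#### 5.3.1 Proof of Lemma 1

Let $G$ solve the game, with $|G|\le k$. We construct an environment from $G$, and then show that it can be imitated without knowing $G$. Put $\nu=K/T$ and $\lambda=c_\emptyset(\mathrm{root})$. Then $\lambda\in[\Delta,1]$, and $\eta<1$ implies $K^2<T$, so $\nu<1$.

**The environment.** Let $Y$ be the power of two with $k<Y\le2k$. Below each claim $j$, attach a binary tree in which the agent chooses a word $y\in\{1,\dots,Y\}$. The leaves are called *pairs* $(j,y)$. The extended game has at most $Z_1$ nodes.

Fix a secret word $y^*(j)$ for every claim, and a password $\bar a\in\{0,1\}^K$. A pair is *true* if $j\in G$ and $y=y^*(j)$.

An episode has up to $m$ *phases*. Each phase consists of *rounds*, and each round is one play of the extended game. In phase $i$ the state is $(\sigma,x)$, where $x$ is the current node and $\sigma$ lists the $i-1$ pairs stored so far. The initial state has $\sigma$ empty and $x$ the root. Actions have no effect at chance nodes, free nodes or sinks.

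At a sink, a new round of the same phase starts with probability $1-\nu$. With probability $\nu$ the phase ends, in one of two ways.

- At an exit of cost $c$, the episode ends. It is lost with probability $\lambda^{m-i}c$ and won otherwise.
- At a pair, that pair is stored. If $i<m$, the next phase starts. If $i=m$, the state becomes $\mathrm{open}_1$ when all $m$ stored pairs are true, and $\mathrm{shut}_1$ otherwise.

These last states begin a corridor of length $K$. From $\mathrm{open}_l$, the action $\bar a_l$ leads to $\mathrm{open}_{l+1}$ and the other action leads to $\mathrm{shut}_{l+1}$. From $\mathrm{shut}_l$, both actions lead to $\mathrm{shut}_{l+1}$. Here $\mathrm{open}_{K+1}$ means a win and $\mathrm{shut}_{K+1}$ a loss.

The free nodes make the process non-Markovian. At the start of a round, let $X$ be the set of claims reached in earlier rounds of the current phase. If $X$ is avoidable, the environment avoids it using the marking procedure. Otherwise it takes the first successor at each free node.

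Call a round a *hit* if it ends at a true pair. The observation is the current state, with one exception: $\mathrm{open}_l$ is displayed as $\mathrm{shut}_l$ if every phase of the episode had fewer than $K$ hits.

Let $\phi$ be the latest observation and $\psi$ the actual state. The secrets are fixed, so $\psi$ is a function of the history. There are at most $2Z_1^m+2K\le S$ states. From any history, the expected number of rounds left in a phase is at most $1/\nu\le T$, and a round takes at most $Z_1$ steps. The horizon is therefore at most $H$.

**$\psi$ is an exact $Q^*$ aggregation.** Extend $c_G$ to the word trees by giving true pairs cost 0 and other pairs cost 1. Extend $c_\emptyset$ by giving every pair cost 1. Neither function changes on the original nodes. Let $c^\sigma=c_G$ if all pairs in $\sigma$ are true, and $c^\sigma=c_\emptyset$ otherwise.

Define $f(\mathrm{open}_l)=0$, $f(\mathrm{shut}_l)=1$, and in phase $i$

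$$f(\sigma,x)=\lambda^{m-i}\big[(1-\nu)\,c^\sigma(\mathrm{root})+\nu\,c^\sigma(x)\big]. \tag{9}$$

We check that $1-f\circ\psi$ solves (2).

- For fixed $\sigma$, (9) is an increasing affine function of $c^\sigma(x)$. This gives the equation at agent and chance nodes.
- At a free node, neutrality gives all successors the same value of $f$. The equation holds whichever successor the history leads the environment to choose.
- At a sink, starting a new round contributes $(1-\nu)f(\sigma,\mathrm{root})$, which is the first term of (9). Ending the phase at an exit contributes the second term by construction. Storing a pair leads to a state with $f=0$ if all stored pairs are true, and $f=\lambda^{m-i}$ otherwise. This also gives the second term.
- The equation is immediate in the corridor.

Hence $V^*=1-f\circ\psi$. The same cases show that $Q^*(h,a)$ depends only on $\psi(h)$ and $a$. Since $c_G(\mathrm{root})=0$, we have $V^*(h_1)=1$.

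**$\phi$ has error $\eta$.** A history can be misplaced only if each of the $m$ phases ends at one of its first $K$ hits. Whatever the policy, each hit ends its phase with probability $\nu$. Conditional on the earlier phases, a phase therefore ends in this way with probability at most $K\nu$.

At most $K$ histories are misplaced in an episode. The left side of (3) is thus at most $K(K\nu)^m=\eta$, even for policies that know the secrets.

**The algorithm.** Let $P_0$ be the same environment with no true pairs. It can be simulated from the game alone. Its corridor always loses, and an episode ending at an exit is lost with probability at least $\Delta^m$. Every policy therefore wins in $P_0$ with probability at most $1-\Delta^m$.

Let $N$ be $S$ times the agent's polynomial bound on expected running time. As $1/\eta\le S$, this is polynomial in $S$. The algorithm simulates the agent in $P_0$ for at most $N$ computation steps, including the test episode. If a round begins with an unavoidable set $X$ of size less than $T$, it outputs the first such set. Call this event $F$.

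**Analysis.** Draw the secret words and the password uniformly and independently. Run the agent in the resulting environment and in $P_0$ with the same random choices. The run in $P_0$ is independent of the secrets. The two runs give the same observations and rewards unless some phase has $K$ hits or the agent enters the whole password.

Consider the first $N$ steps of the run in $P_0$.

- The password is entered with probability at most $N2^{-K}$.
- Some phase exceeds $T$ rounds with probability at most $N(1-\nu)^T\le Ne^{-K}$.
- Suppose that no phase exceeds $T$ rounds and that $F$ does not occur. Then every round begins with an avoidable $X$, so the claims reached within a phase are distinct. At most $k$ of them lie in $G$. Conditional on the run, each of these gives a hit independently with probability $1/Y<1/k$. Some phase therefore has $K$ hits with probability at most $N\binom kKk^{-K}\le N/K!$.

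All three bounds are $o(1)$, since $K\ge(\log_2S)^2$. The two runs thus agree for $N$ steps except with probability $\Pr(F)+o(1)$.

For every choice of the secrets, the environment satisfies the assumptions of the agent's guarantee. By Markov's inequality, the agent finishes within $N$ steps and wins the test episode with probability at least $1-\delta-1/S$. Comparing with $P_0$,

$$1-\delta-1/S\le1-\Delta^m+\Pr(F)+o(1).\qquad\square$$

#### 5.3.2 Proof of Lemma 2

Let $L=\lceil k^{\beta/4}\rceil$, $\theta=1-1/L$ and $D=\lceil16/\alpha^2\rceil$, so that $L^D\ge n^2$. Give every ordered pair of adjacent vertices an independent uniform colour $(i,j)\in\{1,\dots,L\}^2$.

The game has a node $v_d$ for each vertex $v$ and each $d=0,\dots,D$. The nodes $v_0$ are the claims. At the root, the agent chooses any node $v_D$. From $v_d$ with $d\ge1$, play proceeds as follows.

1. The node $v_d$ is free, and the environment chooses $i$.
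2. The agent either takes an exit of cost $\theta^d$ or continues.
3. Chance chooses $j$.
4. The agent either takes an exit of cost $\theta^{d-1}$, or moves to some $v'_{d-1}$ such that $(v,v')$ has colour $(i,j)$.

We may take $\Delta=\theta^D=1-o(1)$. For any graph, induction on $d$ shows that $v_d$ and all its successors have $c_\emptyset=\theta^d$. So the empty set is neutral.

**(i)** A graph with edge set $E$ gives $O(D(nL^2+|E|))$ nodes. We have $L^2=O(n^\alpha)$, and under either distribution $|E|\le n^{1+\alpha}$ with probability $1-o(1)$.

**(ii)** Let $G$ be the planted set. Two properties hold with probability $1-o(1)$.

- Every vertex in $G$ has a neighbour in $G$ of every colour. The failure probability is at most $kL^2\exp(-(k-1)k^{\beta-1}/L^2)$, and $L^2=O(k^{\beta/2})$.
- Every vertex outside $G$ has at most one neighbour in $G$. The failure probability is at most $nk^2n^{2\alpha-2}=O(n^{4\alpha-1})$.

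We show by induction that $c_G(v_d)$ is 0 for $v\in G$ and $\theta^d$ otherwise.

If $v\in G$, every colour allows a move into $G$, so every choice of $i$ has cost 0.

If $v\notin G$, then for each $i$ at most one $j$ allows a move into $G$. The chance node therefore has cost at least $(1-1/L)\theta^{d-1}=\theta^d$. The exit at step 2 makes the cost of every choice of $i$ exactly $\theta^d$.

Thus $G$ is neutral and the root has cost 0.

**(iii)** Let $C=\lceil2/\alpha\rceil$. A fixed set of $r\le2T$ vertices spans at least $Cr$ edges with probability at most

$$\Big(\frac{e\,r\,n^{\alpha-1}}{2C}\Big)^{Cr}\le n^{-2r}.$$

There are at most $n^r$ such sets. So with probability $1-o(1)$, every nonempty set of $r\le2T$ vertices spans fewer than $Cr$ edges. Assume this from now on.

Take a nonempty $X$ with $|X|<T$, and let $X^+$ be the set of vertices with at least $L$ neighbours in $X$. Choose $U\subseteq X^+$ of size $\min(|X^+|,|X|)$. The set $X\cup U$ spans at least $L|U|/2$ edges and at most $2C|X|$ edges. Hence $|U|\le4C|X|/L$, which is less than $|X|$ for large $n$. It follows that

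$$|X^+|\le(4C/L)\,|X|.$$

Now run the marking procedure from $X$, and let $X_d$ be the set of $v$ for which $v_d$ is marked. A vertex of $X_d$ has, for every $i$, a neighbour in $X_{d-1}$ whose colour begins with $i$. So $X_d\subseteq X_{d-1}^+$, and $|X_D|\le n(4C/L)^D<1$ for large $n$. The root is unmarked, and $X$ is avoidable. $\square$

### 5.4 A Separation from a Worst-Case Assumption

A smaller gap can be obtained without an average-case hypothesis. Consider a 3CNF formula on $n$ variables in which each clause has three distinct variables and each variable occurs in five clauses.

In its *$\ell$-fold game*, a verifier draws a uniform $\ell$-tuple $\mathbf C$ of clauses and a uniform $\omega\in\mathbb Z_3^\ell$. This selects one variable from each clause, giving a uniformly distributed tuple $U$ of variables. One prover sees $\mathbf C$ and gives a satisfying assignment for each of its clauses. The other sees $U$ and gives a *label* in $\{0,1\}^\ell$. They succeed if they agree on the selected variable in every coordinate.

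We use the following consequence of the PCP theorem and parallel repetition [20, 21]. For some constant $c_0>0$, it is NP-hard to distinguish satisfiable formulas of this form from those on which, for every $\ell$, the provers succeed with probability at most $2^{-c_0\ell}$. Call the latter formulas *far*.

Put $d=\lceil2/c_0\rceil$ and $t=3(d+1)$.

**Lemma 3:** *Let $\ell$ be a sufficiently large multiple of $d$, and let $R=2^{\ell/d}$. In time $n^{O(\ell)}$, a formula can be converted into a game with $\Delta=1/t$, $|J|=kR$ and $Z\le k^2+1$, where $k=n^{\Theta(\ell)}$. If the formula is satisfiable, a set of $k$ claims solves the game. If it is far, every set of at most $kR/(12t)$ claims is avoidable.*

**Theorem 3** *Assume that some problem in NP has no randomised algorithm running in time $2^{(\log n)^{O(1)}}$. Then for no $\epsilon>0$ does an efficient agent have loss $O\big(\eta\sqrt S\,2^{(\log S)^{1-\epsilon}}\big)$ on all two-action $Q^*$ aggregations with error $\eta\ge1/S$ and horizon $H\le S^2$.*

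For Markov aggregations in the same range, Theorem 1(c) gives loss $O(\eta\sqrt S\log S)$.

**Proof of Theorem 3:** Choose an integer $r\ge1$ with $1/(r+1)<\epsilon$, and let $\ell=d\lceil(\log n)^r\rceil$. Apply (8) to the game of Lemma 3, with $m=1$ and $T=\lfloor kR/(12t)\rfloor$. Then $\eta\ge1/S$, $H\le S^2$, and

$$S=\Theta(k^2R),\qquad\eta\sqrt S=O(K^3/\sqrt R),\qquad\log R=\Theta\big((\log S)^{r/(r+1)}\big).$$

An agent with the stated guarantee would have loss $o(1)$ for these parameters. The algorithm of Lemma 1 would then output a set with probability at least $1/t-o(1)$ on satisfiable formulas, and never on far ones. Its running time is $2^{(\log n)^{O(1)}}$, contrary to the assumption. $\square$

**Proof of Lemma 3:** Identify labels with vectors in $\mathbb F_R^d$. We first describe one copy of the game. Its claims are triples $(U,\xi,\zeta)$ with $\xi\in\mathbb F_R^d$ and $\zeta\in\mathbb F_R$. Such a claim asserts that the label $y$ of $U$ satisfies $\xi\cdot y=\zeta$.

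From a node for $\mathbf C$, the agent chooses an answer for the first prover. A free node then chooses $\omega$ and $\xi$. The shifts $\omega,\omega+\mathbf 1,\omega+2\cdot\mathbf 1$ select three tuples, which together cover every position of every clause. The answer gives each tuple $U$ a label $y$. For each of the three, take the claims

$$(U,\xi',\xi'\cdot y),\qquad\xi'\in\{\xi,\xi+e_1,\dots,\xi+e_d\},$$

where $e_1,\dots,e_d$ is the standard basis. These $t$ claims form a *block*. The agent either takes an exit of cost $1/t$ or lets chance choose a claim from the block.

One copy has $Z_0=n^{O(\ell)}$ nodes. Take $Z_0$ disjoint copies, and add a free root that chooses a copy and a tuple $\mathbf C$. With $k=Z_0n^\ell2^\ell$, the stated sizes follow. Under $c_\emptyset$, every successor of a free node has cost $1/t$, so the empty set is neutral.

*Satisfiable formulas.* Fix a satisfying assignment, and let $G$ be the $k$ claims that it makes true. If an answer agrees with the assignment, all its blocks lie in $G$, and every choice of $(\omega,\xi)$ has cost 0.

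Otherwise, for every $\omega$, one of the three labels is wrong. The vectors $\xi'$ span $\mathbb F_R^d$, so every block contains a false claim. Every choice of $(\omega,\xi)$ then has cost exactly $1/t$. Each successor of the root has cost 0, so $G$ solves the game.

*Far formulas.* Suppose that $X$ is unavoidable and $|X|\le kR/(12t)$. Fix a copy in which $X$ has density at most $1/(12t)$. Let $\mu_U$ be its density among the claims about $U$, and define

$$\operatorname{agr}_U(y)=\Pr_\xi[(U,\xi,\xi\cdot y)\in X].$$

Call $y$ *heavy* for $U$ if $\operatorname{agr}_U(y)\ge1/t$.

The functions $(\xi,\zeta)\mapsto\mathbf 1[\xi\cdot y=\zeta]-1/R$, indexed by $y$, are orthogonal and have norm at most 1 under the inner product $E_\xi\sum_\zeta$. Bessel's inequality gives

$$\sum_y(\operatorname{agr}_U(y)-\mu_U)^2\le\mu_UR.$$

By Markov's inequality, $\mu_U\le1/(2t)$ for all but a sixth of the tuples $U$. Each such tuple has at most $4t^2R$ heavy labels.

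Since the root is marked, every $\mathbf C$ has an answer all of whose blocks meet $X$. Fix $\omega$ and draw $\xi$ uniformly. By a union bound over the $t$ claims in the block, one of the three labels is heavy. This answer therefore gives a heavy label for at least a third of all $\omega$.

Let the first prover use these answers, and let the second choose a uniformly random heavy label when one exists. They succeed with probability at least

$$\frac{1/3-1/6}{4t^2R}\ge\frac{2^{-c_0\ell/2}}{24t^2}.$$

For large $\ell$ this exceeds $2^{-c_0\ell}$, so the formula is not far. $\square$

## 6 Conclusion

When a feature map is correct at every history, preserving optimal values and actions is enough for learning in polynomial time. When the map makes occasional errors, the Markov property gives the agent something further: a model in which it can plan experiments that expose those errors.

With two actions, this lets an efficient agent tolerate an error rate of about $S^{-1/2}$. Under $Q^*$ aggregation the same rate is tolerable statistically, but under the planted dense subgraph hypothesis the limit for efficient agents is about $S^{-1}$. Every $Q^*$ aggregation is a $V^*$ aggregation, so under that hypothesis the simple Q-learning agent of Section 4.1 has the best possible exponent for both.

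The hard environments are designed to resist exploration, and they do not conflict with the good performance observed on random problems in [2]. Two questions remain open. The first is whether the full gap of Theorem 2 follows from a worst-case assumption. The second is whether the square-root bound of Theorem 1(b) extends to $V^*$ aggregation.
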